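\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\natu}{\mathbb{N}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\bsk}{\boldsymbol{k}}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\bsell}{\boldsymbol{\ell}}
\newcommand{\bsalpha}{\boldsymbol{\alpha}}
\newcommand{\bszero}{\boldsymbol{0}}
\newcommand{\supp}{\boldsymbol{s}}
\newcommand{\nl}{\Vert\bsell\Vert_1}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\cy}{\mathcal{Y}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\tran}{\mathsf{T}}

\begin{document}
\title{Dimension-independent convergence rates of linearly scrambled Sobol' nets: the role of the direction numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

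\begin{abstract}
Pan showed that the median of linearly scrambled Sobol' net estimators integrates functions of dominating mixed smoothness $k$ with error $O(n^{-k-1/2+\eta})$, with high probability and uniformly in the dimension, if the relative variations $\gamma_u$ of the ANOVA components are bounded by product weights of order $j^{-p}$ with $p>2k$. We prove that for almost every choice of direction numbers the exact condition is $p\ge k+1/2$. If $p>k+1/2$ and a suitable set of coordinates of density zero is removed from such a sequence, each $\gamma_u$ may be larger by a further factor $\max u$. On this larger class, completely random, Hankel and coarsely scrambled nets need $p\ge k+3/2$. We also show that $p\ge 7k/4+1/8$ suffices for an explicit Sobol' sequence, while $p\ge2k$ is necessary for unit direction numbers.
\end{abstract}

\section{Introduction}

Randomized quasi-Monte Carlo methods estimate an integral over $[0,1]^s$ by an average over $n$ evenly spread random points. A standard choice is the Sobol' sequence \cite{sobol} under random linear scrambling \cite{matousek}. For smooth integrands the variance of this estimator is driven by rare outliers, which the median of a few replicates removes \cite{panowen,gsm}. The median converges at nearly the optimal rate $n^{-k-1/2}$ for dominating mixed smoothness $k$, without knowledge of $k$ \cite{auto}.

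Pan \cite[Theorems 1 and 5]{pan} made this rate independent of $s$ under a condition on the relative variations $\gamma_u$ of the ANOVA components and the $t$-values of the projections of the net. Suppose that $\gamma_u\le\prod_{j\in u}cj^{-p}$. With the known bounds on the $t$-values of Sobol' and Niederreiter sequences \cite{wang}, the condition is $p>2k$ \cite[Remarks 7 and 9]{pan}. For completely random generating matrices, $p>k+1/2$ is enough \cite[Remark 3]{pan}, although these were the less accurate choice in the experiments of that paper. Later work obtained dimension-independent bounds by changing the randomization. Goda, Liu and Tempone \cite{hankel} use random Hankel matrices, and Ye, Zhu and Pan \cite{yzp} use Suzuki's coarse scrambling \cite{suzuki}.

We keep the estimator of \cite{pan} and study how its rate depends on the direction numbers of the sequence. These are chosen once and serve all integrands, dimensions and sample sizes. In the notation of Section~\ref{sec:back}, our results contain the following.

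\begin{theorem}\label{thm:intro}
Let $k\in\natu$ and $c,\eta>0$. In each case below there is a constant $C$, independent of $s$, $n=2^m$, $r$ and the nonconstant integrand $f\in C^{(k,\dots,k)}([0,1]^s)$, such that the median $\hat\mu^{(r)}$ of $2r-1$ linearly scrambled and digitally shifted Sobol' net estimators satisfies
$$\Bigl|\hat\mu^{(r)}-\int_{[0,1]^s}f(\bsx)\rd\bsx\Bigr|\le C\Vert f\Vert_{k-1,1}\,n^{-k-1/2+\eta}$$
with probability at least $1-2^{-r}$.
\begin{enumerate}
\item[(i)] The direction numbers avoid a fixed null set, and $\gamma_u\le\prod_{j\in u}cj^{-p}$ with $p\ge k+1/2$. If $p>k+1/2$, then $n^\eta$ can be replaced by $\exp(\sqrt{\log n})$.
\item[(ii)] The direction numbers avoid a fixed null set, the density-zero set of coordinates specified in Section~\ref{sec:random} is removed, and $\gamma_u\le(\max u)\prod_{j\in u}cj^{-p}$ with $p>k+1/2$.
\item[(iii)] The direction numbers are the explicit ones of Section~\ref{sec:explicit}, and $\gamma_u\le\prod_{j\in u}cj^{-p}$ with $p\ge7k/4+1/8$.
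\end{enumerate}
\end{theorem}

Part (i) brings linear scrambling level with completely random matrices, and its threshold is necessary for almost all direction numbers. Part (ii) goes further. Completely random, Hankel and coarsely scrambled nets need $p\ge k+3/2$ on the class in (ii). Some restriction on the direction numbers is unavoidable, since $p\ge2k$ is necessary when they all equal $1$. These negative statements are proved in Theorem~\ref{thm:lower}.

Theorems~\ref{thm:random} and~\ref{thm:thin} also cover fractional smoothness and higher-order nets obtained by interlacing \cite{dick}. The condition in \cite{pan} becomes more restrictive as the interlacing factor $d$ grows, and the choice of $d$ is posed there as an open problem. For almost all direction numbers, we show that $p\ge k+1/2$ suffices for every $d$.

The argument in \cite{pan} charges every projection its worst possible gain coefficient. We bound a fractional moment of the error instead, so that only a weighted average of the gain coefficients over all projections matters. This average can be much smaller than the $t$-values suggest.

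Section~\ref{sec:back} fixes notation and recalls the facts we need. Section~\ref{sec:moment} gives the moment bound. Sections~\ref{sec:random} and~\ref{sec:explicit} treat random and explicit direction numbers. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:disc} lists what remains open. Two technical proofs are in the appendices.

\section{Background and notation}\label{sec:back}

We write $\natu=\{1,2,\dots\}$, $\natu_0=\natu\cup\{0\}$ and $1{:}s=\{1,\dots,s\}$. For a vector $\bsell$ with entries in $\natu_0$, $\supp(\bsell)$ is its support and $\nl$ is the sum of its entries. For a finite set $\Omega\subset\natu$, $\Vert\Omega\Vert$ is the sum of its elements. Polynomials and matrices are over $\mathbb F_2$. The constant $C$ may change from line to line, and never depends on $s$, $m$, $r$ or $f$.

\subsection{Sobol' sequences}

Let $\pi_1=z,\pi_2,\pi_3,\dots$ be distinct irreducible polynomials, listed by nondecreasing degree $e_j$ and including every primitive polynomial. This covers the original construction and the version with all irreducible polynomials \cite{faure}. Let $N_e$ be the number of $j$ with $e_j=e$. There are $\varphi(2^e-1)/e$ primitive polynomials of degree $e$, so the standard lower bound on Euler's function gives, for some $c_0>0$ and every $\epsilon>0$,
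\begin{equation}\label{eq:deg}
\frac{c_02^e}{e\log(e+1)}\le N_e\le2^e,\qquad j\le2^{e_j+1}\le C_\epsilon j^{1+\epsilon}.
\end{equation}

For each $j$ choose polynomials $y_{j,1},\dots,y_{j,e_j}$ with $\deg y_{j,a}=e_j-a$. For $q\in\natu$ and $a\in1{:}e_j$, row $(q-1)e_j+a$ of the $j$-th generating matrix lists the coefficients of $z^{-1},z^{-2},\dots$ in the Laurent series of $y_{j,a}/\pi_j^q$. This is the description of Sobol' sequences in \cite{tezuka,faure}. The matrix is upper triangular with unit diagonal. Choosing the $y_{j,a}$ amounts to choosing its leading $e_j\times e_j$ block, whose columns are the initial \textbf{direction numbers}.

By \emph{random direction numbers} we mean independent $y_{j,a}$, each uniform among the $2^{e_j-a}$ polynomials of its degree. ``Almost all'' refers to this distribution, and $\e_y$ is its expectation. Unless stated otherwise, $\Pr$ and $\e$ are taken with the direction numbers fixed.

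\subsection{Randomization and the median estimator}

Let $\cc_j$ be the leading $m\times m$ block of the $j$-th generating matrix. Let $M_j\in\{0,1\}^{\infty\times m}$ be lower triangular with unit diagonal and independent fair bits below it. Fix an interlacing factor $d\in\natu$. Variable $j$ of the integrand is assigned the \emph{group} of coordinates $(j-1)d+1,\dots,jd$. For $a\in1{:}d$, row $(\ell-1)d+a$ of its matrix $C_j$ is row $\ell$ of $M_{(j-1)d+a}\cc_{(j-1)d+a}$. For $d=1$ this is ordinary random linear scrambling, $C_j=M_j\cc_j$.

For $0\le i<n=2^m$ with binary digit vector $\vec i$, the number $x_{ij}$ has binary digits $C_j\vec i+\vec D_j$, where the digital shifts $\vec D_j$ consist of independent fair bits. We estimate $\mu=\int f$ by $\hat\mu=n^{-1}\sum_if(\bsx_i)$, and $\hat\mu^{(r)}$ is the median of $2r-1$ independent copies of $\hat\mu$.

\subsection{Walsh analysis and gain coefficients}

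For $\bsk\in\natu_0^s$, let $\hat f(\bsk)$ be the coefficient of $f$ at the Walsh function $(-1)^{\sum_j\vec k_j^\tran\vec x_j}$, and let $Z(\bsk)$ indicate the event $\sum_j\vec k_j^\tran C_j=\bszero$. Parseval's identity in the digital shift gives the standard formula
\begin{equation}\label{eq:var}
\e\bigl(|\hat\mu-\mu|^2\bigm|C_1,\dots,C_s\bigr)=\sum_{\bsk\ne\bszero}Z(\bsk)|\hat f(\bsk)|^2 .
\end{equation}

The \emph{level vector} $\bsell(\bsk)$ has one entry for each coordinate of the sequence. Entry $(j-1)d+a$ is the largest $\ell$ for which digit $(\ell-1)d+a$ of $k_j$ is nonzero, or $0$ if there is none. Sums over $\bsell$ run over all nonzero finitely supported sequences in $\natu_0$. We write $u(\bsell)$ for the set of groups that meet $\supp(\bsell)$, so $u(\bsell(\bsk))=\supp(\bsk)$.

Rows of a Sobol' matrix beyond the $m$-th vanish in the first $m$ columns, so we may regard each $M_j$ as an infinite triangular matrix. Multiplication by it turns a row vector with last nonzero entry in position $\ell$ into a uniformly random vector with that property. Hence
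$$\Pr(Z(\bsk)=1)=P_m(\bsell(\bsk))$$
depends only on the level vector; see also \cite[Lemma 2]{hankel}. The numbers $2^mP_m(\bsell)$ are the gain coefficients. They can be computed by counting polynomials. Put
$$\cy_{j,a}=y_{j,a}+\operatorname{span}(y_{j,1},\dots,y_{j,a-1}),$$
a set of $2^{a-1}$ nonzero polynomials of degree less than $e_j$.

\begin{lemma}\label{lem:dual}
Let $v=\supp(\bsell)$. For $j\in v$ write $\ell_j=(q_j-1)e_j+a_j$ with $a_j\in1{:}e_j$, and let $Q=\prod_{j\in v}\pi_j^{q_j}$. Then $2^{\nl-|v|}P_m(\bsell)$ is the number of polynomials $H$, coprime to $Q$, such that $\deg H<\deg Q-m$ and
\begin{equation}\label{eq:cong}
H\equiv Y_jQ/\pi_j^{q_j}\pmod{\pi_j}\quad\text{with }Y_j\in\cy_{j,a_j},\qquad\text{for every }j\in v.
\end{equation}
In particular, $P_m(\bsell)>0$ implies $\nl>m-\sum_{j\in v}e_j$.
\end{lemma}
\begin{proof}
The $y_{j,a}$ form a basis of the polynomials of degree less than $e_j$. So the $2^{\ell_j-1}$ sums of rows of the $j$-th matrix whose last row is $\ell_j$ are the series of
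\begin{equation}\label{eq:rows}
(Y_j+\pi_jw_j)/\pi_j^{q_j},\qquad Y_j\in\cy_{j,a_j},\quad\deg w_j<(q_j-1)e_j .
\end{equation}
By partial fractions, summing over $j\in v$ is a bijection onto the proper fractions $H/Q$ that satisfy \eqref{eq:cong}. Such $H$ are coprime to $Q$. The first $m$ coefficients of $H/Q$ vanish exactly when $\deg H<\deg Q-m$. The last claim follows from $H\ne0$ and $\deg Q=\nl+\sum_{j\in v}(e_j-a_j)$.
\end{proof}

\subsection{ANOVA components and relative variation}

We use the smoothness scale of \cite[Section 3]{pan}. Fix $\alpha\in\natu_0$ and $\lambda\in(0,1]$, and put
$$\rho_*=\alpha+\lambda+1/2 .$$
Let $f\in C^{(\alpha,\dots,\alpha)}([0,1]^s)$, meaning that its derivatives of order at most $\alpha$ in each variable are continuous. In the ANOVA decomposition $f=\sum_{u\subseteq1{:}s}f_u$, the term $f_u$ depends only on $\bsx_u$ and integrates to zero in each of these variables.

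The fractional Vitali variation of a function $g$ is given by
$$V_\lambda(g)^2=\sup\sum_J\mathrm{Vol}(J)^{1-2\lambda}\Delta(g,J)^2 .$$
The supremum is over partitions of the cube into boxes $J$, and $\Delta(g,J)$ is the alternating sum of $g$ over the vertices of $J$. For a function of no variables, $V_\lambda(g)=|g|$. For nonempty $u$ let
$$\Vert f\Vert_{u}=\sup V_\lambda\Bigl(\int f_u^{(\bsalpha)}(\bsx_u)\prod_{j\in u\setminus v}g_j(x_j)\rd\bsx_{u\setminus v}\Bigr).$$
This supremum is over $v\subseteq u$, over continuous $g_j:[0,1]\to[0,1]$, and over $\bsalpha$ with $\alpha_j=\alpha$ on $v$ and $1\le\alpha_j\le\alpha$ on $u\setminus v$. Then $\Vert f\Vert_{\alpha,\lambda}=\max_u\Vert f\Vert_u$, and the \textbf{relative variation} is $\gamma_u=\Vert f\Vert_u/\Vert f\Vert_{\alpha,\lambda}$. Since $|\Delta(g,J)|\le\mathrm{Vol}(J)\Vert g^{(1,\dots,1)}\Vert_\infty$, every $f\in C^{(\alpha+1,\dots,\alpha+1)}([0,1]^s)$ satisfies
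\begin{equation}\label{eq:sup}
\Vert f\Vert_u\le\max_{\bsalpha\in\{1,\dots,\alpha+1\}^u}\Vert f_u^{(\bsalpha)}\Vert_\infty .
\end{equation}

For $k\in\natu$, let $t(k)$ be the $(\alpha+1)$-th largest position of a nonzero binary digit of $k$, or $0$ if there are at most $\alpha$ nonzero digits. Let $\Omega(k)$ be the set of differences $\ell-t(k)$, where $\ell>t(k)$ is the position of a nonzero digit. The following is \cite[Lemma 4]{pan}, with a factor that is at most $1$ omitted.

\begin{lemma}\label{lem:pan}
Let $u$ be nonempty, and let $B$ be the set of $\bsk$ with support $u$ and prescribed values $t(k_j)=t_j$ and $\Omega(k_j)=\Omega_j$ for $j\in u$. Then
$$\sum_{\bsk\in B}|\hat f(\bsk)|^2\le\Vert f\Vert_u^2\prod_{j\in u}4^{-(\alpha+\lambda)t_j-\Vert\Omega_j\Vert}.$$
\end{lemma}

For $c>0$, $b\ge0$ and $p>b+1/2$, let $\cf(c,p,b)$ be the class of all such $f$, in all dimensions, with
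$$\Vert f\Vert_u\le(\max u)^b\prod_{j\in u}cj^{-p}\qquad\text{for all nonempty }u\subseteq1{:}s .$$
If the $\gamma_u$ obey this bound, then $f/\Vert f\Vert_{\alpha,\lambda}\in\cf(c,p,b)$. We say that the median \textbf{attains rate $\rho$} on a class if for every $\eta>0$ there is a $C$ such that
$$\Pr\bigl(|\hat\mu^{(r)}-\mu|>C2^{-(\rho-\eta)m}\bigr)\le2^{-r}$$
for all $m,r\in\natu$ and all $f$ in the class. Attaining every rate below $\rho$ is the same as attaining $\rho$. No rate above $\rho_*$ is possible, even for $s=1$ \cite{bakhvalov}. Theorem~\ref{thm:intro} follows from Theorems~\ref{thm:random}--\ref{thm:explicit} with $d=1$, $\alpha=k-1$ and $\lambda=1$.

\section{A fractional moment bound}\label{sec:moment}

Throughout Sections~\ref{sec:moment}--\ref{sec:explicit} we use parameters
\begin{equation}\label{eq:par}
\frac12<\rho\le\rho_*,\qquad0<\beta<\min\Bigl(d,\rho-\frac12\Bigr),\qquad\tau=\frac1{\rho-\beta},\qquad\sigma=\tau\beta .
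\end{equation}
Thus $0<\tau<2$ and $1+\sigma=\tau\rho$.

\begin{lemma}\label{lem:walsh}
There is an $A$, depending only on $d$, $\tau$ and $\sigma$, such that for every $\bsell$ with $u=u(\bsell)\subseteq1{:}s$,
$$\sum_{\bsk:\,\bsell(\bsk)=\bsell}|\hat f(\bsk)|^\tau\le A^{|u|}\Vert f\Vert_u^\tau\,2^{-\sigma\nl}.$$
\end{lemma}
\begin{proof}
See Appendix~\ref{app:walsh}.
\end{proof}

The next step is the Jensen-type argument familiar from worst-case analysis \cite{dp,gsm}.

\begin{lemma}\label{lem:moment}
Let
$$W_m(f)=\sum_{\bsell:\,u(\bsell)\subseteq1{:}s}A^{|u(\bsell)|}\Vert f\Vert_{u(\bsell)}^\tau\,2^{-\sigma\nl}P_m(\bsell).$$
Then $\Pr\bigl(|\hat\mu^{(r)}-\mu|^\tau>8W_m(f)\bigr)\le2^{-r}$.
\end{lemma}
\begin{proof}
The function $x\mapsto x^{\tau/2}$ is concave and subadditive. By \eqref{eq:var} and Lemma~\ref{lem:walsh},
$$\e|\hat\mu-\mu|^\tau\le\e\Bigl(\sum_{\bsk\ne\bszero}Z(\bsk)|\hat f(\bsk)|^2\Bigr)^{\tau/2}\le\sum_{\bsk\ne\bszero}P_m(\bsell(\bsk))|\hat f(\bsk)|^\tau\le W_m(f).$$
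So one replicate violates the bound with probability at most $1/8$. The median violates it only if $r$ replicates do, which has probability at most $\binom{2r-1}{r}8^{-r}\le2^{-r}$.
\end{proof}

We will control $W_m(f)$ through the weighted sums
$$G_m(c,\nu,x)=\sum_{\bsell}2^{-x\nl}P_m(\bsell)\prod_{j\in u(\bsell)}cj^{-\nu},$$
which do not involve $f$. Suppose that $d=1$, $f\in\cf(c,p,0)$ and $0<x\le\sigma$. If $P_m(\bsell)>0$, the last claim of Lemma~\ref{lem:dual} gives
$$2^{-\sigma\nl}\le2^{-x\nl}2^{-(\sigma-x)m}\prod_{j\in u(\bsell)}2^{\sigma e_j}.$$
By \eqref{eq:deg}, for every $\nu<\tau p-\sigma=(p-\beta)/(\rho-\beta)$ there is therefore a $c'\in\natu$, independent of $x$, with
\begin{equation}\label{eq:reduce}
W_m(f)\le2^{-(\sigma-x)m}G_m(c',\nu,x).
\end{equation}

\section{Tractability under random direction numbers}\label{sec:random}

Drawing the direction numbers resembles applying a coarse scramble once and then freezing it. The first estimate below is the analogue of Suzuki's bound on the gain coefficients \cite{suzuki}. Passing from it to one sequence that is good for all $m$ uses the summation device of \cite{hn}.

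\begin{lemma}\label{lem:avg}
For every $\bsell$ and $m$,
\begin{equation}\label{eq:mean}
\e_yP_m(\bsell)\le2^{|\supp(\bsell)|-m}.
\end{equation}
Almost all direction numbers have the following property. For all $c,d\in\natu$ and rational $\nu>1$ there is a $C$ with
\begin{equation}\label{eq:as}
G_m(c,\nu,1/h)\le m^22^{-m}\exp(Ch^{d/\nu})\qquad\text{for all }m,h\in\natu .
\end{equation}
\end{lemma}
\begin{proof}
Nonzero elements of $\operatorname{span}(y_{j,1},\dots,y_{j,a-1})$ have degree greater than $e_j-a$. Given this span, a prescribed polynomial thus lies in $\cy_{j,a}$ for at most one of the $2^{e_j-a}$ choices of $y_{j,a}$. So a fixed $H$ satisfies \eqref{eq:cong} with probability at most $\prod_j2^{a_j-e_j}=2^{\nl-\deg Q}$. There are at most $2^{\deg Q-m}$ nonzero $H$ with $\deg H<\deg Q-m$. Lemma~\ref{lem:dual} now gives \eqref{eq:mean}.

We have $1+2\sum_{\ell\ge1}2^{-\ell/h}\le4h$. Hence
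\begin{align*}
2^m\e_yG_m(c,\nu,1/h)&\le\prod_{j\ge1}\bigl(1+c(4h)^dj^{-\nu}\bigr)\\
&\le\exp\int_0^\infty\log\bigl(1+c(4h)^dt^{-\nu}\bigr)\rd t=\exp(C_0h^{d/\nu}),
\end{align*}
with $C_0<\infty$ because $\nu>1$. The series
$$\sum_{m,h}(mh)^{-2}2^m\exp(-C_0h^{d/\nu})G_m(c,\nu,1/h)$$
has finite expectation, so its terms are almost surely bounded. This gives \eqref{eq:as} for each of the countably many triples $(c,d,\nu)$.
\end{proof}

\begin{theorem}\label{thm:random}
For almost all direction numbers, the following holds for all $\alpha$, $\lambda$, $c$ and $p>1/2$.
\begin{enumerate}
\item[(a)] For every $d$, the median attains rate $\min(\rho_*,p)$ on $\cf(c,p,0)$.
\item[(b)] Let $d=1$, $p>\rho_*$ and $\beta_*=\min(1,\alpha+\lambda)$. For every
$$\theta>\frac{\rho_*-\beta_*}{p+\rho_*-2\beta_*},$$
and thus for some $\theta<1/2$, there is a $C$ such that for all $m$, $r$ and $f\in\cf(c,p,0)$,
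$$\Pr\bigl(|\hat\mu^{(r)}-\mu|>C2^{-\rho_*m}\exp(m^\theta)\bigr)\le2^{-r}.$$
\end{enumerate}
\end{theorem}
\begin{proof}
Assume \eqref{eq:as}. For (a), take $\rho=\min(\rho_*,p)$ and any $\beta$ allowed by \eqref{eq:par}. Then $\tau p>1$. Choose a rational $\nu\in(1,\tau p)$ and integers $h\ge1/\sigma$ and $c'\ge Ac^\tau$. We get $W_m(f)\le G_m(c',\nu,1/h)\le Cm^22^{-m}$. By Lemma~\ref{lem:moment} the rate $1/\tau=\rho-\beta$ is attained. Let $\beta\to0$.

For (b), take $\rho=\rho_*$. Choose $\beta$ close to $\beta_*$ and a rational $\nu$ with
$$1<\nu<\frac{p-\beta}{\rho_*-\beta}\qquad\text{and}\qquad\frac1{1+\nu}<\theta .$$
Let $h=\lceil m^{\nu/(1+\nu)}/\sigma\rceil$. By \eqref{eq:reduce} with $x=1/h$ and by \eqref{eq:as},
$$W_m(f)\le m^22^{-(1+\sigma)m}2^{m/h}\exp(Ch^{1/\nu})\le2^{-\tau\rho_*m}\exp\bigl(Cm^{1/(1+\nu)}\bigr).$$
Lemma~\ref{lem:moment} completes the proof.
\end{proof}

We now remove the few groups that complete an unusually short linear relation with earlier groups. This is expurgation in the sense of coding theory. As in Varshamov's bound \cite{varshamov}, the benefit is that the last index need not be included in a union bound.

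Fix $d$. For $h\in\natu$ put
$$b_h=(1-2^{-1/h})^{-d},\qquad K_h=2^{h+1}b_h\prod_{i\ge1}\bigl(1+b_hi^{-1-1/h}\bigr).$$
For $\bsell$ with $j=\max u(\bsell)$, let
$$T_h(\bsell)=K_h\log_2^2(2j)\Bigl(2^{\nl}\prod_{i\in u(\bsell)\setminus\{j\}}i\Bigr)^{1+1/h}.$$
Call group $j$ \emph{defective} if there are $h$, $m$ and $\bsell$ with $\max u(\bsell)=j$, $2^m\ge T_h(\bsell)$ and $P_m(\bsell)>0$. Let $j_1<j_2<\cdots$ be the other groups. The \textbf{thinned sequence} assigns group $j_i$ to variable $i$. It depends only on $d$ and the original sequence.

\begin{theorem}\label{thm:thin}
For almost all direction numbers and every $d$, the defective groups have density zero. Moreover, for all $\alpha$, $\lambda$, $c$, $b\ge0$ and $p>b+1/2$, the median based on the thinned sequence attains rate
$$\min(\rho_*,\ p,\ p-b+d)\qquad\text{on }\cf(c,p,b).$$
\end{theorem}
\begin{proof}
The count in Lemma~\ref{lem:dual} is an integer. By \eqref{eq:mean}, it is positive with probability at most $2^{\nl-m}$ over the direction numbers. Summing over the $m$ with $2^m\ge T_h(\bsell)$ gives at most $2^{\nl+1}/T_h(\bsell)$. The sum of $2^{-\nl/h}$ over the levels of one group is at most $b_h$. So group $j$ is defective with probability at most
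$$\sum_{h\ge1}\frac{2b_h}{K_h\log_2^2(2j)}\prod_{i<j}\bigl(1+b_hi^{-1-1/h}\bigr)\le\frac1{\log_2^2(2j)}.$$
The sum of $1/j$ over the defective groups therefore has finite expectation, and is almost surely finite. By Kronecker's lemma these groups have density zero. In particular, $i\le j_i\le Ki$ for some $K$.

Assume this and \eqref{eq:as}. Let $1/2<\rho<\min(\rho_*,p,p-b+d)$. As $\beta$ approaches its upper limit in \eqref{eq:par}, $1/\tau$ tends to $\max(\rho-d,1/2)<p-b$. Also $\tau p-\sigma>1$, because $p>\rho$. We can thus fix $\beta$ and a rational $\nu$ with
\begin{equation}\label{eq:nu}
1<\nu<\min\bigl(\tau(p-b),\ \tau p-\sigma\bigr).
\end{equation}

Let $f\in\cf(c,p,b)$. If a set $v$ of variables is assigned the set $u$ of groups, then $\Vert f\Vert_v\le(\max u)^b\prod_{j\in u}cK^pj^{-p}$. Hence, for the thinned sequence,
$$W_m(f)\le\sum_{\bsell}(\max u(\bsell))^{\tau b}\,2^{-\sigma\nl}P_m(\bsell)\prod_{i\in u(\bsell)}c_1i^{-\tau p},$$
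where $c_1=A(cK^p)^\tau$ and the sum is over $\bsell$ for which $j=\max u(\bsell)$ is not defective. Every nonzero term has $2^m<T_h(\bsell)$ for all $h$. For $h\ge1/\sigma$ and $\sigma_h=(\sigma-1/h)h/(h+1)$, this gives
$$2^{-\sigma\nl}\le2^{-\nl/h}\,2^{-\sigma_hm}\bigl(K_h\log_2^2(2j)\bigr)^\sigma\prod_{i\in u(\bsell)\setminus\{j\}}i^\sigma .$$
After this substitution, the largest index has weight $j^{-\tau(p-b)}\log_2^{2\sigma}(2j)$ and every other index has weight $i^{-(\tau p-\sigma)}$, up to constants. By \eqref{eq:nu} and \eqref{eq:as}, there is a $c_2\in\natu$ with
$$W_m(f)\le K_h^\sigma2^{-\sigma_hm}G_m(c_2,\nu,1/h)\le C_hm^22^{-(1+\sigma_h)m}.$$
Since $1+\sigma_h\to\tau\rho$ as $h\to\infty$, Lemma~\ref{lem:moment} shows that rate $\rho$ is attained.
\end{proof}

\begin{remark}
Interlacing multiplies the usual bounds on the $t$-values by about $d$. The criterion of \cite[Remarks 7 and 9]{pan} then asks for $p>d\rho_*+\max(\rho_*-d,1/2)$, whereas Theorem~\ref{thm:random} asks for $p\ge\rho_*$. After thinning, a larger $d$ even weakens the condition. For $d\ge\alpha+\lambda$ and any $\epsilon>0$, rate $\rho_*$ is attained when
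$$\gamma_u\le c(\max u)^{-1/2-\epsilon}\prod_{j\in u,\ j<\max u}cj^{-\rho_*}.$$
\end{remark}

\begin{remark}
Thinning also helps for product weights of finite order. Let $f\in\cf(c,p,0)$ have $f_u=0$ for $|u|>\omega$. For $0\le b\le d$ with $p+b/\omega>b+1/2$, we have $f\in\cf(c,p+b/\omega,b)$. The thinned sequence therefore attains rate $\min(\rho_*,p+b/\omega)$ on such integrands. For $\omega=2$ and $d\ge2p-1$ this gives $\min(\rho_*,2p-1/2)$.
\end{remark}

\section{Tractability under explicit direction numbers}\label{sec:explicit}

In this section $d=1$ and
\begin{equation}\label{eq:explicit}
y_{j,a}=z^{e_j-a}.
\end{equation}
When all irreducible polynomials are used, this is Niederreiter's sequence \cite{nied} with the rows in each block ordered to make the matrices upper triangular \cite{faure}. What matters here is that $\cy_{j,a}$ depends on $j$ only through $e_j$. We can therefore fix $H$ and the $Y_j$ in \eqref{eq:cong} and count the base polynomials.

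\begin{lemma}\label{lem:count}
Let $g\ge2$, and let $E_1,\dots,E_g$ and $q_1,\dots,q_g$ be positive integers. Put $E=\sum_iE_i$ and $R=\sum_iq_iE_i$. Fix nonzero polynomials $H,Y_1,\dots,Y_g$ with $\deg H<R$ and $\deg Y_i<E_i$. The number of tuples $j_1<\dots<j_g$ such that, for all $i$,
$$e_{j_i}=E_i,\qquad\pi_{j_i}\nmid H,\qquad H\equiv Y_i\prod_{i'\ne i}\pi_{j_{i'}}^{q_{i'}}\pmod{\pi_{j_i}}$$
is at most $C_\epsilon2^{3E/4+\epsilon R}$ for every $\epsilon>0$, where $C_\epsilon$ depends only on $\epsilon$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:count}.
\end{proof}

\begin{theorem}\label{thm:explicit}
Let $d=1$ and use the direction numbers \eqref{eq:explicit}. The median attains rate $\rho\in(1/2,\rho_*]$ on $\cf(c,p,0)$ whenever
$$p\ge\rho+\tfrac34\max\bigl(\rho-1,\tfrac12\bigr).$$
\end{theorem}
\begin{proof}
We first show that $G_m(c,\nu,x)\le C2^{-m}$ for all $c,x>0$ and $\nu>7/4$. Let $\bsell$ have support $j_1<\dots<j_g$. Its \emph{type} is the list of pairs $(e_{j_i},\ell_{j_i})$. The type determines $E=\sum_ie_{j_i}$ and $L=\nl$. It also determines the $q_{j_i}$, the $a_{j_i}$, the sets $\cy_{j_i,a_{j_i}}$ and $R=\deg Q\le L+E$ in Lemma~\ref{lem:dual}.

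Since $\sum_ia_{j_i}=L+E-R$, a type admits at most
$$2^{R-m}\prod_i2^{a_{j_i}-1}=2^{L+E-g-m}$$
choices of $(H,Y_1,\dots,Y_g)$. For $g\ge2$, Lemmas~\ref{lem:dual} and~\ref{lem:count} give
\begin{equation}\label{eq:type}
\sum_{\bsell\text{ of the given type}}P_m(\bsell)\le C_\epsilon2^{-m}2^{7E/4+\epsilon(L+E)}.
\end{equation}
For $g=1$ we have $P_m(\bsell)=0$ if $L\le m$ and $P_m(\bsell)=2^{-m}$ otherwise, because $\cc_j$ is nonsingular. So \eqref{eq:type} holds then too.

Choose $\nu'\in(7/4,\nu)$ and $\epsilon\in(0,x)$ with $\delta=\nu'-7/4-\epsilon>0$. By \eqref{eq:deg}, $cj^{-\nu}\le C2^{-\nu'e_j}$. Insert this and \eqref{eq:type} into the definition of $G_m$, and sum over the levels in the type. Each index of the support then contributes at most $C_12^{-\delta e}$, where $e$ is its degree. The degrees in a type are nondecreasing, and degree $e$ occurs at most $2^e$ times. Therefore
$$G_m(c,\nu,x)\le C_\epsilon2^{-m}\prod_{e\ge1}\sum_{t=0}^{2^e}\bigl(C_12^{-\delta e}\bigr)^t\le C2^{-m}.$$

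By lowering $\rho$ slightly, we may assume that the inequality in the theorem is strict. For $\beta$ near its upper limit we then have $p>\rho+\frac34(\rho-\beta)$, that is, $(p-\beta)/(\rho-\beta)>7/4$. So \eqref{eq:reduce} applies with some $\nu>7/4$, and gives $W_m(f)\le C2^{-(\tau\rho-x)m}$. As $x>0$ can be arbitrarily small, Lemma~\ref{lem:moment} finishes the proof.
\end{proof}

\section{Limits on the attainable rates}\label{sec:lower}

We compare with three other base-2 randomizations. In the completely random design \cite{pan}, all entries of $C_j$ are independent fair bits. In the Hankel design \cite{hankel}, $C_j$ is a uniformly random Hankel matrix. Coarse scrambling \cite{suzuki,yzp} multiplies the $j$-th generating matrix by a random block lower triangular matrix, whose $e_j\times e_j$ diagonal blocks are uniform among nonsingular matrices. All three treat the coordinates independently and add a digital shift.

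\begin{theorem}\label{thm:lower}
In each of the following cases, no rate above $\bar\rho$ is attained on $\cf(c,p,b)$.
\begin{enumerate}
\item[(a)] Linear scrambling of arbitrary matrices $\cc_j\in\{0,1\}^{m\times m}$, with interlacing factor $d$, and $\bar\rho=p-b+d$.
\item[(b)] The completely random design, the Hankel design or coarse scrambling, and $\bar\rho=p-b$.
\item[(c)] Linear scrambling with $d=1$ of the unthinned Sobol' sequence, for almost all direction numbers, with $b=0$ and $\bar\rho=p$.
\item[(d)] Linear scrambling with $d=1$ of the Sobol' sequence whose initial direction numbers all equal $1$, with $b=0$ and $\bar\rho=(p+1)/2$.
\end{enumerate}
More precisely, for every $\eta>0$ and fixed $r$ there are $f_m\in\cf(c,p,b)$ for which $\Pr\bigl(|\hat\mu^{(r)}-\mu|\ge2^{-(\bar\rho+\eta)m}\bigr)\to1$ as $m\to\infty$.
\end{theorem}

By (a), the rate in Theorem~\ref{thm:thin} is the best possible over all generating matrices when $b\ge d$. By (c), the rate in Theorem~\ref{thm:random}(a) is exact for $d=1$.

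\begin{proof}
The median is one of the replicates, so it suffices to treat $r=1$. If $x$ has binary digits $\vec x(\ell)$, then
\begin{equation}\label{eq:lin}
x-\tfrac12=-\sum_{\ell\ge1}2^{-\ell-1}(-1)^{\vec x(\ell)}.
\end{equation}
We also use Erd\H os's form of the Littlewood--Offord inequality \cite{erdos}. If $N$ numbers of modulus at least $t$ receive independent fair signs, their sum lies in a given open interval of length $2t$ with probability at most $N^{-1/2}$. Membership of our integrands in the class follows from \eqref{eq:sup}.

(a) and (b). Put $\ell_0=dm+1$ in (a) and $\ell_0=1$ in (b). For all but at most $2^{m+1}$ indices $j$, row $\ell_0$ of $C_j$ vanishes with probability at least $2^{-m-1}$. In (a) this holds because row $m+1$ of a scrambling matrix is uniform on $\{0,1\}^m$. In the first two designs of (b), the first row of $C_j$ is uniform. Under coarse scrambling it is a uniform nonempty sum of $e_j$ vectors in $\mathbb F_2^m$. If $e_j>m$, this vanishes with probability at least $(2^{e_j-m}-1)2^{-e_j}\ge2^{-m-1}$.

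Let $s=m2^{m+1}$ and $f_m=\sum_{j\le s}cj^{b-p}(x_j-1/2)$. By \eqref{eq:lin}, the error is the sum of the numbers $cj^{b-p}2^{-\ell-1}$ over the zero rows $\ell$ of the matrices $C_j$, with independent signs supplied by the shifts. The number of $j\le s$ whose row $\ell_0$ vanishes tends to infinity in probability. Conditioning on the matrices and the other signs, we find that the error has modulus at least $cs^{b-p}2^{-\ell_0-1}$ with probability tending to $1$.

(c). Fix a rational $\epsilon\in(0,1/4)$. For large $m$ let $e=\lceil(1/2+\epsilon)m\rceil\le m$. In this paragraph, probabilities refer to the direction numbers. For $e_j=e$, the first rows $X_j$ of the $\cc_j$ are independent, and each is uniform on a set of $2^{e-1}$ vectors. Put $\Lambda(x)=\sum_j\Pr(X_j=x)$. Then $\Lambda(x)\le2$ and $\sum_x\Lambda(x)=N_e$. The number $S$ of pairs $i<j$ with $X_i=X_j$ satisfies
$$\e_yS=\tfrac12\Bigl(\sum_x\Lambda(x)^2-N_e2^{1-e}\Bigr)\ge N_e^22^{-m-1}-1 .$$
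Disjoint pairs are independent, so the variance of $S$ is at most $(1+2\max\Lambda)\e_yS\le5\e_yS$. Thus $\Pr(S=0)\le5/\e_yS$, which is summable in $m$ by \eqref{eq:deg}. Almost surely, such a pair $i<j$ exists for every large $m$.

Take $f_m=c^2(ij)^{-p}(x_i-1/2)(x_j-1/2)$. By \eqref{eq:lin}, its error is $c^2(ij)^{-p}\sum\pm2^{-\ell-\ell'-2}$, summed over the pairs for which row $\ell$ of $C_i$ equals row $\ell'$ of $C_j$. Scrambling does not change first rows, so the pair $(1,1)$ contributes $\pm1/16$. The first $m$ rows of each matrix are distinct. By Cauchy--Schwarz, the other pairs with $\ell,\ell'\le m$ contribute at most $\frac14\sum_{\ell\ge2}4^{-\ell}=1/48$. The remaining pairs contribute at most $2^{-m-1}$. For $m\ge6$ the error therefore has modulus at least $c^2(ij)^{-p}/32$ under every scrambling. Finally $ij\le4^{e+1}$, and $\epsilon$ is arbitrary.

(d). Here the leading $e_j\times e_j$ block is the identity, so $y_{j,a}$ is the polynomial part of $\pi_j/z^a$. Fix $\epsilon\in(0,1/4)$. For large $m$ let $I=\lceil\epsilon m\rceil$ and $J=\{j:m/2\le e_j\le m/2+I\}$. Call a pair $(j,a)\in J\times(1{:}I)$ \emph{bad} if row $e_j+a$ of $C_j$ vanishes outside the first $I$ columns.

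By \eqref{eq:rows}, this row comes from $(Y+\pi_jw)/\pi_j^2$, where $Y\in\cy_{j,a}$ and, given $Y$, the polynomial $w$ is uniform with $\deg w<e_j$. The form of the $y_{j,a}$ shows that $z^aY\equiv H\pmod{\pi_j}$ for some $H$ with $\deg H<a$. Partial fractions give
$$\frac{H}{z^a\pi_j^2}=\frac{U}{z^a}+\frac{Y+\pi_jw_0}{\pi_j^2},\qquad\deg U<a,\quad\deg w_0<e_j .$$
The left side has degree less than $-m$. So the pair is bad if $w=w_0$, which has probability $2^{-e_j}$. Different pairs use different rows of the scrambling matrices and are independent. By \eqref{eq:deg}, the expected number of bad pairs is at least $c_0I^2/(m\log(m+1))$. Their number thus tends to infinity in probability.

Fix a smooth $\psi\ge0$ with compact support in $(0,1)$ and $\psi=1$ on $[1/4,3/4]$. Let
$$\phi(x)=c_12^{-(\alpha+1)I}\psi(2^Ix),\qquad f_m(\bsx)=\phi(x_1)\sum_{j\in J}j^{-p}(x_j-1/2).$$
Only the ANOVA components $\{j\}$ and $\{1,j\}$ occur, and $f_m\in\cf(c,p,0)$ for a small $c_1>0$ independent of $m$. The first coordinates are stratified, so $\bar\phi=n^{-1}\sum_i\phi(x_{i1})\ge c_12^{-(\alpha+2)I-1}$.

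Since $C_1=M_1$, all $i$ with $\phi(x_{i1})>0$ agree in the first $I$ entries of $\vec i$. For a bad pair, digit $e_j+a$ of $x_{ij}$ is therefore the same for all these $i$. In the expansion of the error given by \eqref{eq:lin}, the pair contributes a term of modulus
$$j^{-p}2^{-e_j-a-1}\bar\phi\ge c_22^{-(p+1)m/2-(p+\alpha+4)I}.$$
Given the matrices and $\vec D_1$, the terms of the expansion have independent fair signs. The Littlewood--Offord inequality proves the claim, since $\epsilon$ is arbitrary.
\end{proof}

\section{Discussion}\label{sec:disc}

The condition $p>2k$ of \cite{pan} is the right one, up to its endpoint, for the worst direction numbers. Typical direction numbers need only $p\ge k+1/2$. Three questions remain.

First, for product weights and $d=1$, the best rate over all generating matrices lies between $\min(\rho_*,p)$ and $\min(\rho_*,p+1)$. We have not closed this gap. It appears to be related to the open problem of the least redundancy of nonbinary codes with fixed distance; see \cite{yekhanin}.

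Second, we have no reason to think that the constant $3/4$ in Theorem~\ref{thm:explicit} is sharp. Any improvement of Lemma~\ref{lem:count} would lower it.

Third, our thinning rule is an existence argument, and an efficient version would be useful. It shares the aim of the search of Joe and Kuo \cite{joekuo}, which is to avoid poor projections, but our theorems make no claim about their published direction numbers.

\appendix

\section{Proof of Lemma~\ref{lem:walsh}}\label{app:walsh}

A set $B$ as in Lemma~\ref{lem:pan} has at most $\prod_{j\in u}2^{t_j}$ elements. H\"older's inequality and $\tau\rho_*-1\ge\sigma$ give
\begin{equation}\label{eq:block}
\sum_{\bsk\in B}|\hat f(\bsk)|^\tau\le|B|^{1-\tau/2}\Bigl(\sum_{\bsk\in B}|\hat f(\bsk)|^2\Bigr)^{\tau/2}\le\Vert f\Vert_u^\tau\prod_{j\in u}2^{-\sigma t_j-\tau\Vert\Omega_j\Vert}.
\end{equation}

Let $L_j$ be the sum of the entries of $\bsell$ in group $j$, and suppose that $B$ contains some $\bsk$ with $\bsell(\bsk)=\bsell$. Each nonzero entry $\ell$ in group $j$ comes from a nonzero digit of $k_j$ in a position greater than $d(\ell-1)$. These positions are distinct, there are at most $d$ of them, and their sum is at least $dL_j-d^2$. On the other hand, any $d$ or fewer positions of nonzero digits of $k_j$ sum to at most $dt_j+\Vert\Omega_j\Vert$. Hence $t_j\ge L_j-d-\Vert\Omega_j\Vert/d$.

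Summing the $j$-th factor in \eqref{eq:block} over these $t_j$, and then over all finite $\Omega_j\subset\natu$, gives at most
$$\frac{2^{-\sigma(L_j-d)}}{1-2^{-\sigma}}\sum_\Omega2^{-(\tau-\sigma/d)\Vert\Omega\Vert}=A2^{-\sigma L_j},\qquad A=\frac{2^{\sigma d}}{1-2^{-\sigma}}\prod_{i\ge1}\bigl(1+2^{-(\tau-\sigma/d)i}\bigr).$$
The product converges because $\beta<d$. Multiplying over $j\in u$ proves the lemma.

\section{Proof of Lemma~\ref{lem:count}}\label{app:count}

Let $D$ be the largest number of divisors of a nonzero polynomial of degree at most $R$. The usual divisor bound gives $D\le C_\epsilon2^{\epsilon R}$. Indeed, an irreducible factor of degree $e$ and multiplicity $a$ contributes $(a+1)2^{-\epsilon ae}$ to the ratio of the number of divisors to $2^{\epsilon\deg}$. This is at most $1$ if $e\ge1/\epsilon$, and is bounded in $a$ for the finitely many other irreducible polynomials.

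Suppose first that $E_i\ge E/4$ for some $i$. The indices other than $j_i$ can be chosen in at most $2^{3E/4}$ ways. Then $\pi_{j_i}$ divides $H-Y_i\prod_{i'\ne i}\pi_{j_{i'}}^{q_{i'}}$. This polynomial has degree at most $R$. It is nonzero, because $g\ge2$ and no $\pi_{j_{i'}}$ divides $H$. So there are at most $D2^{3E/4}$ tuples.

Otherwise all $E_i<E/4$, and there is a set $w\subset1{:}g$ for which $E_w=\sum_{i\in w}E_i$ lies in $[E/4,E/2]$. We use the double counting of K\H ov\'ari, S\'os and Tur\'an \cite{kst}, as in bounds for union-free families \cite{ff}. View a tuple as an edge joining the left vertex $(j_i)_{i\notin w}$ to the right vertex $(j_i)_{i\in w}$. There are at most $X=2^{E-E_w}$ left vertices and $X'=2^{E_w}$ right vertices.

Attach to a right vertex the polynomial $F=\prod_{i\in w}\pi_{j_i}^{q_i}$. Since the indices are increasing, $F$ determines the vertex. Suppose a left vertex is joined to two right vertices with polynomials $F\ne F'$. Subtract the two congruences at an index $i\notin w$. The factors $Y_i$ and $\pi_{j_{i'}}$, $i'\ne i$, are invertible modulo $\pi_{j_i}$, so $\pi_{j_i}$ divides $F-F'$. Thus $\prod_{i\notin w}\pi_{j_i}$, which determines the left vertex, divides $F-F'$. Two right vertices therefore have at most $D$ common neighbours.

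Let $N$ be the number of edges and $n_x$ the degree of the left vertex $x$. We have shown that $\sum_xn_x(n_x-1)\le DX'^2$. By Cauchy--Schwarz, $N^2\le X(N+DX'^2)$, and so
$$N\le X+X'\sqrt{DX}=2^{E-E_w}+\sqrt D\,2^{(E+E_w)/2}\le(1+\sqrt D)\,2^{3E/4}.$$
In both cases the divisor bound gives the lemma.

\end{document}
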